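\documentclass[11pt,letterpaper]{article}
\usepackage[text={5.8in,8.5in},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vct}[1]{\bm{#1}}
\newcommand{\mtx}[1]{\bm{#1}}
\newcommand{\tp}{\intercal}
\newcommand{\Kre}{\mathsf{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cge}{\trianglerighteq}
\newcommand{\cle}{\trianglelefteq}
\newcommand{\cenv}{\mathsf{C}_{\mathsf{ENV}}}
\DeclareMathOperator{\Sig}{Sig}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rank}{rank}

\title{Exact Relative Entropy Certificates\\ for Signomials with Several Negative Terms}
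\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murray, Chandrasekaran, and Wierman gave an exact relative entropy description of the signomials that have at most one negative term and are nonnegative on a convex set.
We extend their theorem to several negative terms by passing to the operator relative entropy.
In one variable our description is exact for all sign patterns and all real exponents.
In $n$ variables it is exact on every convex set, provided that the terms along each line through a distinguished exponent sum to a convex function.
For a fixed number of negative terms per line, its size is linear in the number of terms and independent of the exponents.
We also give an explicit variant whose matrix order is optimal up to a constant factor, and we show that scalar relative entropy already fails for two negative terms.

\medskip
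\noindent\textbf{Keywords: signomial programming, SAGE certificates, operator relative entropy, Chebyshev systems, Gauss quadrature.}
\end{abstract}

\section{Introduction}

Signomials are the functions $\Sig(\mtx{\alpha},\vct{c})(\vct{x})=\sum_{j=1}^m c_j\exp(\vct{\alpha}_j\cdot\vct{x})$ with real coefficients and real exponent vectors.
To bound a signomial program from below, one must prove that such a function is nonnegative on a set $X\subset\R^n$.
The main theorem of Murray, Chandrasekaran, and Wierman \cite[Theorem 6]{MCW}, which extends work of Chandrasekaran and Shah \cite{CS}, settles this problem when $X$ is convex and $c_j\ge0$ for all $j\ne i$.
In that case nonnegativity holds if and only if some $\vct{\nu}\ge\vct{0}$ and $\vct{\lambda}$ satisfy
\begin{equation}\label{eq:mcw}
\sigma_X(\vct{\lambda})+\sum_{j\ne i}\Big(\nu_j\log\frac{\nu_j}{c_j}-\nu_j\Big)\le c_i,
\qquad \sum_{j\ne i}\nu_j(\vct{\alpha}_j-\vct{\alpha}_i)+\vct{\lambda}=\vct{0},
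\end{equation}
where $\sigma_X$ is the support function of $X$.
These signomials are called $X$-AGE, and their sums are called $X$-SAGE.
Description \eqref{eq:mcw} is exact, it accepts arbitrary real exponents, and its size does not depend on their values.
Its limitation is that only one coefficient may be negative.

Three lines of work go beyond one negative term.
The first finds supports on which sums of elementary certificates remain exact, such as simplices with the negative terms inside; see \cite{IdW,MCW1,Wang} for $X=\R^n$ and \cite{AETW} for constrained problems.
Such decompositions already fail for a univariate function with five terms and two double zeros \cite[Example 2.1]{AETW}.
The second proves that a signomial which is strictly positive on a compact convex set becomes $X$-SAGE after multiplication by a high power of a posynomial \cite{WJYP,DM}.
The power depends on the signomial, so this gives no finite description of a cone.
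The third is closest to this article.
Averkov and Scheiderer \cite{AS} describe nonnegative sparse univariate \emph{polynomials} exactly by small linear matrix inequalities, whose number is linear in the degree.
For irrational exponents the nonnegativity cone is generally not semialgebraic, so it has no semidefinite description.

We show that the three properties of \eqref{eq:mcw} can be kept with several negative terms, if the relative entropy of numbers is replaced by the relative entropy of matrices.

\subsection{Outline and contributions}

Section \ref{sec:background} recalls the operator relative entropy cone and some classical facts about zeros.
Section \ref{sec:main} states the representation theorem (Theorem \ref{thm:main}) and determines classes on which it characterizes nonnegativity (Corollary \ref{cor:exact}).
One consequence is as follows.
Fix $m$ real exponents, $k$ of which may carry negative coefficients.
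Then the univariate signomials that are nonnegative on an interval form a cone with an exact description by $O_k(m)$ matrix cones of order $O_k(1)$.
The constants depend on neither the exponents nor the interval.
We know of no earlier exact description by standard cones for $k\ge2$ and general real exponents.

Section \ref{sec:explicit} constructs an explicit description with entropy cones of order $k$.
Its size is polynomial in $k$ and $m$, and logarithmic in the spread of the exponents.
Section \ref{sec:uniform} contains the main argument, which removes all dependence on the exponents.
Section \ref{sec:lower} shows that the order of the matrices must grow linearly with $k$.

\subsection{Notation and conventions}

Boldface letters denote vectors and matrices, and $\succeq$ is the semidefinite order on real symmetric matrices.
The rows of $\mtx{\alpha}$ are distinct.
The dual of a cone $K$ is $K^\dagger$.
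Zeros are real and are counted with multiplicity.
We write $\uplus$ for the union of multisets in which multiplicities add.

\section{Background}\label{sec:background}

\subsection{The operator relative entropy cone}

For positive definite matrices of order $d$, let
\[
D(\mtx{A},\mtx{B})=\mtx{A}^{1/2}\log(\mtx{A}^{1/2}\mtx{B}^{-1}\mtx{A}^{1/2})\mtx{A}^{1/2}=-\mtx{A}\log(\mtx{A}^{-1}\mtx{B}).
\]
This map is jointly convex and commutes with invertible congruences.
The \emph{operator relative entropy cone} is
\[
\Kre_d=\cl\{(\mtx{A},\mtx{B},\mtx{W}):\mtx{A},\mtx{B}\succ0,\ \mtx{W}\succeq D(\mtx{A},\mtx{B})\}.
\]
It has a self-concordant barrier with parameter $3d$ \cite[Theorem 1.1]{FS}, and $\Kre_1$ is the exponential cone.
Its dual is
\begin{equation}\label{eq:dual}
\Kre_d^\dagger=\{(\mtx{S},\mtx{C},\mtx{G}):\mtx{S}+e^\tau\mtx{C}-\tau\mtx{G}\succeq0\text{ for all }\tau\in\R\}.
\end{equation}
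Indeed, the triples $(1,e^\tau,-\tau)\,\vct{u}\vct{u}^\tp$ belong to $\Kre_d$.
Conversely, simultaneous diagonalization writes $(\mtx{A},\mtx{B},D(\mtx{A},\mtx{B}))$ as a sum of such triples, and the condition in \eqref{eq:dual} forces $\mtx{G}\succeq0$.

The weighted geometric mean $\mtx{A}\#_\vartheta\mtx{B}=\mtx{A}(\mtx{A}^{-1}\mtx{B})^\vartheta$ also commutes with congruences.
We use the following consequence of the Ando--Hiai inequality \cite{AH}; see also \cite{Yam}.
For $\mtx{A},\mtx{B}\succ0$ and $0<\vartheta<1$,
\begin{equation}\label{eq:ah}
(1-\vartheta)\log\mtx{A}+\vartheta\log\mtx{B}\succeq0\quad\Longrightarrow\quad\mtx{A}\#_\vartheta\mtx{B}\succeq\mtx{I}.
\end{equation}

\subsection{Zeros and quadrature}

For a finite multiset $\Lambda$ of real numbers, called \emph{knots}, let $U(\Lambda)$ be the span of the functions $t^je^{\lambda t}$ with $0\le j<\operatorname{mult}_\Lambda(\lambda)$.
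We use three classical facts; see \cite{KS,GM}.
\begin{itemize}
\item A nonzero $u\in U(\Lambda)$ has at most $|\Lambda|-1$ zeros. We call $u$ \emph{extremal for $\Lambda$} if it has exactly this many.
\item A nonzero univariate signomial has at most as many zeros as its ordered coefficient sequence has sign changes (Descartes' rule).
\item Let $L$ be a linear functional on polynomials of degree at most $2k-1$ that is positive on nonzero squares. Then $L$ is a positive combination of evaluations at $k$ distinct real points (Gauss quadrature).
\end{itemize}
By the first fact, an extremal function for $\Lambda$ lies in no space $U(\Lambda')$ with $\Lambda'\subsetneq\Lambda$.

\section{Conditional certificates with several negative terms}\label{sec:main}

\subsection{The envelope cones and their representation}

\begin{definition}[Blocks]
Let $\vct{q}(t)$ be a fixed vector of $d$ exponential polynomials, and let $T\subset\R$ be an interval.
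For $\eta\ne0$, the \emph{entropy block} $(\vct{q},\eta)$ is the cone of functions
\[
\vct{q}(t)^\tp(\mtx{S}+e^{\eta t}\mtx{C}-\eta t\,\mtx{G})\,\vct{q}(t),\qquad(\mtx{S},\mtx{C},\mtx{G})\in\Kre_d^\dagger.
\]
For a fixed exponential polynomial $\varpi\ge0$ on $T$, the \emph{semidefinite block} with vector $\vct{q}$ and weight $\varpi$ is the cone of functions $\varpi\,\vct{q}^\tp\mtx{S}\vct{q}$ with $\mtx{S}\succeq0$.
In both cases $d$ is the \emph{order} of the block.
\end{definition}

Every function in a block is nonnegative on $T$.
Membership in a sum of blocks is a conic constraint, obtained by matching the coefficients of the functions $t^je^{\beta t}$.

Fix $\mtx{\alpha}\in\R^{m\times n}$, an index $i$, and a nonempty convex set $X\subset\R^n$.
Partition $[m]\setminus\{i\}$ into sets $J_1,\dots,J_R$ according to the line through $\vct{\alpha}_i$ that contains $\vct{\alpha}_j$.
Write $\vct{\alpha}_j-\vct{\alpha}_i=a_j\vct{w}_r$ for $j\in J_r$.
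Then every signomial over $\mtx{\alpha}$ takes the form
\[
\Sig(\mtx{\alpha},\vct{c})(\vct{x})=e^{\vct{\alpha}_i\cdot\vct{x}}\Big(c_i+\sum_{r=1}^Rg_r(\vct{w}_r\cdot\vct{x})\Big),
\qquad g_r(t)=\sum_{j\in J_r}c_je^{a_jt}.
\]
Let $T_r=\cl\{\vct{w}_r\cdot\vct{x}:\vct{x}\in X\}$.
On $T_r$, let $\hat g_r$ be the supremum of the affine functions that minorize $g_r$ on $T_r$.

\begin{definition}[Envelope cones]
Let $\cN\subset[m]\setminus\{i\}$.
A vector $\vct{c}$ is \emph{$\cN$-signed} if $c_j\ge0$ for all $j\notin\cN\cup\{i\}$.
We define
\[
\cenv(\mtx{\alpha},i,\cN,X)=\Big\{\cN\text{-signed }\vct{c}\;:\;c_i+\sum_r\hat g_r(\vct{w}_r\cdot\vct{x})\ge0\text{ for all }\vct{x}\in X\Big\}.
\]
\end{definition}

The \emph{spread} of a finite subset of $\R$ is its diameter divided by its smallest gap.
Let $\Delta$ be the largest spread of the sets $\{0\}\cup\{a_j:j\in J_r\}$.

\begin{theorem}\label{thm:main}
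For every $k\ge1$ there is a number $\kappa(k)$ with the following property.
Suppose that $|\cN\cap J_r|\le k-1$ for all $r$.
Then there are finite sums of blocks $\cB_1,\dots,\cB_R$ such that
\begin{align*}
\cenv(\mtx{\alpha},i,\cN,X)=\Big\{\cN\text{-signed }\vct{c}\;:\;&\text{some }\vct{\nu},\vct{s}\in\R^R\text{ and }\vct{\lambda}\in\R^n\text{ satisfy}\\
&\textstyle\sigma_X(\vct{\lambda})+\sum_rs_r\le c_i,\quad\sum_r\nu_r\vct{w}_r+\vct{\lambda}=\vct{0},\\
&g_r(t)-\nu_rt+s_r\in\cB_r\text{ for all }r\Big\}.
\end{align*}
(If $T_r$ is a point, the last constraint is replaced by nonnegativity at that point.)
The blocks can be chosen in either of two ways.
\begin{enumerate}
\item[(i)] There are at most $\kappa(k)\,m$ blocks, each of order at most $\kappa(k)$.
\item[(ii)] There are $O(km\log2\Delta)$ explicit blocks, with an absolute implied constant. The entropy blocks have order $k$, and the semidefinite blocks have order at most $k+1$.
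\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:exact}
For $\cN$-signed $\vct{c}$, the constraints in Theorem \ref{thm:main} imply that $\Sig(\mtx{\alpha},\vct{c})\ge0$ on $X$.
They are equivalent to this inequality in each of the following cases.
\begin{enumerate}
\item[(a)] Every $g_r$ is convex on $T_r$.
\item[(b)] $n=1$.
\item[(c)] The set $\{(\vct{w}_r\cdot\vct{x})_r:\vct{x}\in X\}$ is a Cartesian product in which every $r$ with $g_r$ nonconvex on $T_r$ has its own factor.
\end{enumerate}
\end{corollary}

\begin{proof}
The implication holds because $\hat g_r\le g_r$.
Cases (a) and (b) are instances of (c).
In case (c) the infimum of $\sum_rg_r$ splits over the factors.
If $g_r$ is convex then $\hat g_r=g_r$, and in any case $\hat g_r$ and $g_r$ have the same infimum.
\end{proof}

When $k=1$ every $g_r$ is a posynomial, so case (a) applies and $\cenv$ is the conditional AGE cone described by \eqref{eq:mcw}.
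When $n=1$ and $k=m$, the envelope cone is the entire cone of signomials that are nonnegative on $X$.

Theorem \ref{thm:main} rests on the following univariate statement.

\begin{theorem}\label{thm:line}
Let $A\subset\R\setminus\{0\}$ be finite and nonempty, and let $\Delta$ be the spread of $A\cup\{0\}$.
Let $A_-\subset A$ have at most $k-1$ elements, and let $T$ be a closed interval with nonempty interior.
There is a sum of blocks $\cB$ such that a function
\begin{equation}\label{eq:u}
u(t)=s-\nu t+\sum_{a\in A}c_ae^{at},\qquad c_a\ge0\text{ for }a\notin A_-,
\end{equation}
is nonnegative on $T$ if and only if $u\in\cB$.
The blocks can be chosen as in (i) or as in (ii), with $|A|$ in place of $m$.
\end{theorem}

We prove version (ii) in Section \ref{sec:explicit} and version (i) in Section \ref{sec:uniform}.
Theorem \ref{thm:line} also applies to $g_r''$.
Thus the hypothesis of Corollary \ref{cor:exact}(a) can itself be imposed by constraints of the same size.

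\begin{proof}[Proof of Theorem \ref{thm:main}]
As in \cite{MCW}, we use Fenchel duality.
If some $g_r$ has no affine minorant on $T_r$, then $\vct{c}$ belongs to neither set.
Otherwise each $\hat g_r$, extended by $+\infty$, is a proper convex function with domain $T_r$.
Its conjugate is $\hat g_r^*(\nu)=\sup_{t\in T_r}(\nu t-g_r(t))$.
A relative interior point of $X$ maps to the relative interior of every $T_r$.
Hence \cite[Theorem 31.1]{Roc} gives
\[
\inf_{\vct{x}\in X}\sum_r\hat g_r(\vct{w}_r\cdot\vct{x})
=\max_{\vct{\nu}}\Big\{-\sigma_X\Big(-\sum_r\nu_r\vct{w}_r\Big)-\sum_r\hat g_r^*(\nu_r)\Big\}.
\]
Now $\hat g_r^*(\nu_r)\le s_r$ says that $g_r(t)-\nu_rt+s_r\ge0$ on $T_r$.
Apply Theorem \ref{thm:line} to each line.
\end{proof}

\subsection{A worked example}

Let $g(t)=\cosh(\sqrt2\,t)-2\cosh t+1$, and consider
\[
f(\vct{x})=g(x_1)+g(x_2)+g(x_1-x_2)
\]
on a convex set $X\subset\R^2$ with the origin in its interior.
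This signomial has six negative terms and incommensurable exponents.
We have $g(0)=g'(0)=0$ and $g''(t)=2\cosh(\sqrt2\,t)-2\cosh t\ge0$.
So $f$ is nonnegative, and Corollary \ref{cor:exact}(a) certifies it with $\vct{\alpha}_i=\vct{0}$ and $k=3$.

In contrast, $wf$ is not $X$-SAGE for any nonzero posynomial $w$.
Since $wf=O(\|\vct{x}\|^4)$, every summand in a decomposition would have zero value, gradient, and Hessian at the origin.
After division by its distinguished monomial, the summand is $b_0+\sum_jb_je^{\vct{\beta}_j\cdot\vct{x}}$ with $b_j\ge0$ and $\vct{\beta}_j\ne\vct{0}$.
The trace of its Hessian at the origin is $\sum_jb_j\|\vct{\beta}_j\|^2$, so the summand is zero.
Thus no level of the multiplier hierarchies for minimization over $X$ in \cite{MCW,WJYP,DM} certifies $f$.

\section{An explicit representation}\label{sec:explicit}

\subsection{Extremal functions and knot insertion}

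The first lemma is a standard extreme ray argument for Chebyshev systems; compare \cite{KS} and \cite[Section 3]{AS}.

\begin{lemma}\label{lem:extreme}
Let $T$ be a closed interval with nonempty interior.
Every function in $U(\Lambda)$ that is nonnegative on $T$ is a sum of functions that are nonnegative on $T$, are extremal for submultisets of $\Lambda$, and have all their zeros in $T$.
For a function \eqref{eq:u} and $\Lambda=A\uplus\{0,0\}$, each summand can be chosen to have at most $2k$ zeros, and to be positive near $+\infty$ if it has exactly $2k$.
\end{lemma}

\begin{proof}
The functions in question form a closed pointed cone, with or without the sign constraints in \eqref{eq:u}.
Let $u$ span an extreme ray, and let $\Lambda'$ be minimal with $u\in U(\Lambda')$.
Suppose that $u$ has fewer than $|\Lambda'|-1$ zeros in $T$.
Then some $v\in U(\Lambda')$ that is not proportional to $u$ vanishes at these zeros, with multiplicity.
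The ratio $v/u$ is continuous on $T$, and it is bounded at $\pm\infty$ because $\Lambda'$ is minimal.
Minimality also makes each sign constraint strict on $\Lambda'$.
So $u\pm\epsilon v$ lies in the cone for small $\epsilon$, a contradiction.

If $u$ has the form \eqref{eq:u} and is affine, it has at most one zero.
Otherwise $u''$ is a nonzero signomial with at most $k-1$ negative terms.
It has at most $2k-2$ zeros, so $u$ has at most $2k$.
If equality holds, $u''$ has $2k-2$ sign changes, so its last coefficient is positive.
Rolle's theorem gives $2k-1$ zeros of $u'$, the largest of which we call $z'$, and it places all zeros of $u''$ in $(-\infty,z']$.
Hence $u''>0$ and $u'>0$ beyond $z'$, and $u>0$ beyond its last zero.
\end{proof}

Fix a multiset $Z$ of $N$ real numbers.
For every multiset $\Lambda$ of $N+1$ knots, there is an extremal function $u_\Lambda$ with zeros $Z$, unique up to scaling.
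We take it to be positive near $+\infty$.
Then
\[
u_\Lambda(t)=F_\Lambda(t)\prod_{z\in Z}(t-z),\qquad F_\Lambda>0\text{ on }\R.
\]
A \emph{window} of a multiset is a run of consecutive elements in increasing order.
The next lemma is the analogue of knot insertion for B-splines \cite{Boe}.

\begin{lemma}\label{lem:insert}
Let $M\supset\Lambda$ be a locally finite multiset.
Then $u_\Lambda$ is a nonnegative combination of functions $u_{\Lambda'}$, where $\Lambda'$ ranges over the windows of $M$ that have $N+1$ elements and lie in $[\min\Lambda,\max\Lambda]$.
Moreover,
\begin{equation}\label{eq:slope}
\min\Lambda\le F_\Lambda'/F_\Lambda\le\max\Lambda.
\end{equation}
\end{lemma}

\begin{proof}
Number $M$ increasingly, and use induction on the difference between the last and first index of $\Lambda$.
If $\Lambda$ is not a window, add a knot with a missing intermediate index to obtain $\Lambda^+$.
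Delete the last knot of $\Lambda^+$ to get $\Lambda_1$, or the first to get $\Lambda_2$.
Both have a smaller index difference than $\Lambda$.
If the new knot equals $\min\Lambda$ or $\max\Lambda$, then $\Lambda$ equals one of them as a multiset, and we are done.

Otherwise, $u_{\Lambda_2}$ involves the basis function of $U(\Lambda^+)$ that dominates at $+\infty$, while $u_{\Lambda_1}$ does not.
So $u_{\Lambda_1}/u_{\Lambda_2}\to0$ at $+\infty$, and likewise $u_{\Lambda_2}/u_{\Lambda_1}\to0$ at $-\infty$.
The functions in $U(\Lambda^+)$ that vanish on $Z$ form a two-dimensional space.
Hence $u_\Lambda=\beta_1u_{\Lambda_1}+\beta_2u_{\Lambda_2}$.
All three functions have the same sign everywhere, so the two limits give $\beta_1,\beta_2\ge0$.

To prove \eqref{eq:slope}, first let the knots be distinct and rational, and take $M=h\Z$.
The window starting at $a$ has extremal function $e^{at}\prod_z(e^{ht}-e^{hz})$.
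The logarithmic derivative of
\[
\frac{e^{ht}-e^{hz}}{t-z}=\int_0^he^{st+(h-s)z}\,ds
\]
lies in $[0,h]$, so \eqref{eq:slope} follows from the first part.
The general case follows by a limit.
Indeed, the divided differences of $\lambda\mapsto e^{\lambda t}$ give a basis of $U(\Lambda)$ that is continuous in the knots, locally uniformly for complex $t$.
\end{proof}

\subsection{Gauss quadrature and operator relative entropy}

We next certify functions whose knots are an arithmetic progression together with one arbitrary knot.
In this subsection $y=e^t$, and derivatives are taken with respect to $y$.

\begin{lemma}\label{lem:gauss}
Let $-1<\theta\le2k$ and $\Lambda_\theta=\{0,1,\dots,2k-1\}\uplus\{\theta\}$.
Let $T$ be a closed interval with nonempty interior.
There is a sum $\cB$ of at most two entropy blocks of order $k$ and at most three semidefinite blocks of order at most $k+1$ with the following property.
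It contains every $u\in U(\Lambda_\theta)$ that is nonnegative on $T$ and satisfies $u^{(2k)}\ge0$.
\end{lemma}

\begin{proof}
Let $j$ be the element of $\{0,\dots,k-1\}$ nearest to $\lfloor\theta/2\rfloor$, and put $\rho=\theta-2j\in(-1,2]$.
Set $\varphi=-\log y$ if $\rho=0$, set $\varphi=y\log y$ if $\rho=1$, and set $\varphi=y^\rho/(\rho(\rho-1))$ otherwise.
Then
\[
(y^{2j}\varphi)^{(2k)}=y^{\theta-2k}\prod_{0\le l<k,\ l\ne j}(\theta-2l)(\theta-2l-1)>0.
\]
So $u=P(y)+c\,y^{2j}\varphi$ with $\deg P\le2k-1$ and $c\ge0$.

\emph{The blocks.}
If $\rho\in[0,1]$, put $\vartheta=\rho$.
Otherwise let $\iota\in\{0,1\}$ be nearest to $\rho$, and put $\vartheta=2\iota-\rho\in[0,1)$.
Let $\vct{p}=(1,y,\dots,y^{k-1})$ and $\vct{q}=y^{\vartheta/2}\vct{p}$.
We use
\begin{itemize}
\item the entropy blocks $(\vct{q},\eta)$ for the nonzero $\eta\in\{-\vartheta,1-\vartheta\}$;
\item the semidefinite blocks with vector $\vct{p}$ and weights $y-e^{t_-}$ and $e^{t_+}-y$, for those endpoints $t_-<t_+$ of $T$ that are finite;
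\item if $\rho\notin[0,1]$, the semidefinite block with vector $(\vct{q},y^{\theta/2})$ and weight $1$.
\end{itemize}

\emph{Closedness.}
Let $L_0$ be integration over a nondegenerate compact subinterval of $T$.
We claim that $L_0$ is positive on every block element with nonzero matrix parameters.
For the semidefinite blocks this holds because each vector consists of distinct exponentials.
If an element of an entropy block has integral zero, then $(\mtx{S}+e^{\eta t}\mtx{C}-\eta t\mtx{G})\vct{q}\equiv0$.
The terms containing $t$ give $\mtx{G}=0$.
Then $\mtx{S},\mtx{C}\succeq0$ by \eqref{eq:dual}, so they vanish too.
Thus $\cB$ is the image of a closed cone under a linear map whose kernel meets that cone only at zero.
Hence $\cB$ is closed.

It now suffices to prove $L(u)\ge0$ for each linear functional $L$ that is nonnegative on $\cB$.
Replacing $L$ by $L+\epsilon L_0$, we may assume that $L$ has the strict positivity just shown for $L_0$.

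\emph{The moment matrices.}
Put $\mtx{M}_\beta=L(y^\beta\vct{p}\vct{p}^\tp)$ and $\mtx{W}=L(ty^\vartheta\vct{p}\vct{p}^\tp)$, with indices starting at $0$.
The entropy blocks show that $\mtx{M}_0,\mtx{M}_\vartheta,\mtx{M}_1\succ0$ and
\begin{equation}\label{eq:moment}
D(\mtx{M}_\vartheta,\mtx{M}_0)\preceq\vartheta\,\mtx{W},\qquad
D(\mtx{M}_\vartheta,\mtx{M}_1)\preceq-(1-\vartheta)\mtx{W}.
\end{equation}
Let $\Gamma(v)=\sum_{l=1}^k\omega_lv(y_l)$ be the Gauss rule that agrees with $L$ in degree at most $2k-1$.
Let $\mtx{V}$ be the invertible matrix with columns $\sqrt{\omega_l}\,\vct{p}(y_l)$, and let $\mtx{Y}=\operatorname{diag}(y_l)$.
Then $\mtx{M}_0=\mtx{V}\mtx{V}^\tp$ and $\mtx{M}_1=\mtx{V}\mtx{Y}\mtx{V}^\tp$.
So $y_l>0$, and the endpoint blocks give $\log y_l\in T$.
Therefore $\Gamma(u)\ge0$, and it remains to prove
\begin{equation}\label{eq:goal}
L(y^{2j}\varphi)\ge\Gamma(y^{2j}\varphi).
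\end{equation}

If $\rho=0$, then \eqref{eq:moment} gives $-\mtx{W}\succeq\mtx{V}(-\log\mtx{Y})\mtx{V}^\tp$.
If $\rho=1$, it gives $\mtx{W}\succeq\mtx{V}(\mtx{Y}\log\mtx{Y})\mtx{V}^\tp$.
In both cases the $(j,j)$ entry is \eqref{eq:goal}.

For $0<\vartheta<1$, eliminate $\mtx{W}$ from \eqref{eq:moment}.
This gives the hypothesis of \eqref{eq:ah} for the matrices $\mtx{M}_\vartheta^{-1/2}\mtx{M}_\beta\mtx{M}_\vartheta^{-1/2}$, $\beta=0,1$.
Hence
\[
\mtx{M}_\vartheta\preceq\mtx{M}_0\#_\vartheta\mtx{M}_1=\mtx{V}\mtx{Y}^\vartheta\mtx{V}^\tp,
\]
which also holds trivially for $\vartheta=0$.
If $0<\rho<1$, the $(j,j)$ entry gives \eqref{eq:goal}, since $\varphi$ is a negative multiple of $y^\rho$.
If $\rho\notin[0,1]$, then $\varphi$ is a positive multiple of $y^\rho$.
A Schur complement in the last block gives
\[
L(y^\theta)\ge(\mtx{M}_\iota\mtx{M}_\vartheta^{-1}\mtx{M}_\iota)_{jj}\ge(\mtx{V}\mtx{Y}^{2\iota-\vartheta}\mtx{V}^\tp)_{jj}=\Gamma(y^\theta).\qedhere
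\]
\end{proof}

\begin{lemma}\label{lem:window}
Let $u$ be extremal for a window of $h\Z\uplus\{\lambda\}$ with at most $2k+1$ elements.
Suppose that $u\ge0$ on $T$, and that $u$ is positive near $+\infty$ if it has $2k$ zeros.
Then $e^{-at/h}u(t/h)$ satisfies the hypotheses of Lemma \ref{lem:gauss} on $hT$, for some $a\in h\Z$ within distance $2h$ of the first knot and some $\theta\in\{(\lambda-a)/h,\,2k\}$.
\end{lemma}

\begin{proof}
We may take $h=1$ and shift the knots by an integer.
A window with $2k+1$ elements then becomes some $\Lambda_\theta$, and $u^{(2k)}$ has constant sign.
The interpolation remainder formula gives $u=u^{(2k)}(\xi)\prod_z(y-e^z)/(2k)!$ for some $\xi>0$ depending on $y$.
So that sign is positive.

If a shorter window consists of distinct integers, we can arrange that $u^{(2k)}=0$.
Any other shorter window can be shifted into $\{0,\dots,2k-2\}\uplus\{\theta\}$ with $-1<\theta<2k-1$.
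Then $u^{(2k-1)}=\beta y^{\theta-2k+1}$ for some $\beta$, and
\[
u^{(2k)}=\beta(\theta-2k+1)y^{\theta-2k},\qquad(yu)^{(2k)}=\beta(\theta+1)y^{\theta-2k+1}.
\]
One of these is nonnegative.
So either $u\in U(\Lambda_\theta)$ or $yu\in U(\Lambda_{\theta+1})$ qualifies.
\end{proof}

\subsection{Assembling the blocks}

\begin{proof}[Proof of Theorem \ref{thm:line}, version (ii)]
Let $\Lambda=A\uplus\{0,0\}$, let $\delta$ be the smallest gap of $A\cup\{0\}$, and put $h_s=2^s\delta/(9k)$ for integers $s\ge0$.
Let $G_s$ be the set of points of $h_s\Z$ within distance $4kh_s$ of $\Lambda$.
Let $M$ consist of the points of $\Lambda$ and of all the $G_s$, with $0$ as its only double knot.
By Lemmas \ref{lem:extreme} and \ref{lem:insert}, we need only treat extremal functions for windows $\Lambda'$ of $M$ that lie in the convex hull of $\Lambda$ and have at most $2k+1$ elements.
These functions keep the sign properties stated in Lemma \ref{lem:extreme}.

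Let $s$ be least such that some point of $\Lambda'$ lies within $4kh_s$ of some $\lambda\in\Lambda$.
Then $s\le\lceil\log_2\Delta\rceil+2$.
The interval $(\lambda+4kh_s,\lambda+8kh_s]$ contains $2k$ points of $G_{s+1}$, and so does its mirror image about $\lambda$.
Hence $\Lambda'$ lies within $8kh_s$ of $\lambda$.
If $s\ge1$, then $\Lambda'$ avoids $\Lambda$ and $G_0,\dots,G_{s-1}$, so $\Lambda'\subset h_s\Z$.
If $s=0$, then $\Lambda'\subset h_0\Z\uplus\{\lambda\}$, because $8kh_0<\delta$.

Apply Lemma \ref{lem:insert} again with the multiset $h_s\Z\uplus\{\lambda\}$.
Lemmas \ref{lem:gauss} and \ref{lem:window} cover the resulting functions, since rescaling $t$ and multiplying by an exponential take blocks to blocks.
For each pair $(\lambda,s)$, only $O(k)$ pairs $(a,\theta)$ can occur.
\end{proof}

\section{A representation independent of the exponents}\label{sec:uniform}

To remove the dependence on $\Delta$, we insert each knot many times.
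Every window then involves at most two distinct knots, and rescaling makes them $0$ and $1$.
The difficulty is that high powers of $t$ now appear, and they must be certified uniformly over all positions of the zeros.

\subsection{A calculus of certificates}

For a positive integer $H$, let $V_H$ be the span of the functions $t^je^{\theta t}$ with $0\le j\le H$, $\theta\in H^{-1}\Z$, and $|\theta|\le H$.
Let $\cC_H$ be the sum of the entropy blocks $(\vct{q},\eta)$, where $\vct{q}$ is a basis of $V_H$, $\eta\in H^{-1}\Z$, and $0<|\eta|\le H$.
By \eqref{eq:dual}, the cone $\cC_H$ contains every block with such an $\eta$ and with entries in $V_H$.
It contains the squares of elements of $V_H$, and it is invariant under translations of $t$.
Also $\cC_H\subset\cC_{H'}$ when $H$ divides $H'$.

Fix an even number $N$ and real numbers $z_1=z_2\le z_3=z_4\le\dots\le z_{N-1}=z_N$.
We write $u\cge v$ if $u-v\in\cC_H$, where $H$ may depend on $N$ and on auxiliary parameters, \emph{but not on the $z_l$}.
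All the exponential polynomials constructed below lie in $V_H$ for such an $H$.
We call one \emph{pure} if it contains no positive power of $t$.
The following rules hold for these functions.
\begin{enumerate}
\item[(R1)] Relations $u\cge v$ can be added, and multiplied by squares.
\item[(R2)] A nonnegative pure function is a sum of squares. So relations can also be multiplied by such functions.
\item[(R3)] If $v_0,v_1$ are pure and $v_0+tv_1\ge0$ on $\R$, then $v_0+tv_1\cge0$.
\end{enumerate}
For (R1), multiply the vector $\vct{q}$ by the function that is squared.
For (R2), a Laurent polynomial that is nonnegative for $y>0$ is a sum of squares of Laurent polynomials in $\sqrt y$.
For (R3), apply Lemma \ref{lem:extreme}, and then Lemma \ref{lem:insert} with a rational lattice so fine that no window contains two double knots.
Lemmas \ref{lem:gauss} and \ref{lem:window} then apply with $T=\R$, a sufficiently large $k$, and integer $\theta$.
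They give finitely many blocks, all with rational exponents.

We measure vanishing at the points $z_l$ by
\[
\Theta(t)=\prod_{l=1}^N\frac{|t-z_l|}{1+|t-z_l|}.
\]
We write $u\lesssim v$ if $u\le Cv$, where the constant $C>0$ depends on neither $t$ nor the $z_l$.
We often use the inequality $1+|z|\le(1+|t|)(1+|t-z|)$, as well as
\begin{equation}\label{eq:elem}
\frac{\beta|s|}{1+|s|}\le|1-e^{\beta s}|\le\min(1,\beta|s|)\max(1,e^{\beta s})\qquad(0<\beta\le1).
\end{equation}

The next lemma replaces a power of $t$ by a pure function, with a small certified error that vanishes at the $z_l$.
Its use resembles that of order units for ideals in \cite{BSS}, and the two algebraic identities in its proof are standard for quadratic modules.

\begin{lemma}\label{lem:powers}
Let $j\ge1$ and $\epsilon,\delta>0$.
There are pure functions $Q_j,\Omega_j$ with
\[
\pm(t^j-Q_j)\cle\Omega_j\qquad\text{and}\qquad0\le\Omega_j\le\epsilon\,e^{\delta|t|}\,\Theta.
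\]
Here $H$ depends only on $N,j,\epsilon,\delta$.
\end{lemma}

\begin{proof}
Let $1/h$ be a positive integer, put $y=e^{ht}$, and define
\[
\omega(y)=(1-y)^2\prod_{z_l<0}(1-e^{hz_l}/y)\prod_{z_l\ge0}(1-ye^{-hz_l}).
\]
Then $\omega(y)\ge0$, and $\omega(-s)\ge(1+s)^2$ for $s>0$.
So the function
\[
E=\frac{\omega(y)}h\int_0^\infty\frac{ds}{(y+s)\,\omega(-s)}
\]
satisfies $0\le E\le\Omega$, where $\Omega=\omega(y)/(hy)$ is pure.
Moreover,
\[
Q:=t+E=\frac1h\int_0^\infty\Big(\frac1{1+s}+\frac{\omega(y)-\omega(-s)}{(y+s)\,\omega(-s)}\Big)ds.
\]
For each $s$, the integrand is a Laurent polynomial in $y$ with exponents in $[-N,N+1]$.
The integral converges for every $y>0$, so $Q$ is such a Laurent polynomial too.
By (R3), $\pm E\cle\Omega$.

Put $W=1+\Omega$. The identity
\[
(W-E)(W+E)^2+(W+E)(W-E)^2=2W(W^2-E^2)
\]
gives $E^2\cle WE^2\cle W^3$, and hence $E^{2l}\cle W^{3l}$. The identity
\[
(\Omega-E)(1+E)^2+(\Omega+E)(1-E)^2=2\Omega(1+E^2)-4E^2
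\]
then gives $E^2\cle\Omega W^3$.
Multiplying this relation and $\pm E\cle\Omega$ by even powers of $E$, we get $\pm E^l\cle\Omega W^{2l}$ for $1\le l\le j$.
For pure $S$, the identity $4S=(S+1)^2-(S-1)^2$ now gives $\pm SE^l\cle(1+S^2)\Omega W^{2l}$.
Expanding $t^j=(Q-E)^j$, we may take
\[
Q_j=Q^j,\qquad\Omega_j=\Omega\sum_{l=1}^j\binom jl(1+Q^{2j-2l})W^{2l}.
\]
By \eqref{eq:elem}, $\Omega\le2^Nh\,t^2e^{(N+3)h|t|}\Theta$.
Also $|Q|\le|t|+\Omega$ and $\Theta\le1$.
Thus $\Omega_j\le Ch(1+|t|)^Ce^{Ch|t|}\Theta$, where $C$ depends only on $N$ and $j$.
A sufficiently small $h$ proves the lemma.
\end{proof}

\subsection{Windows with one multiple knot}

\begin{proposition}\label{prop:key}
For every $N$ there is an $H$ with the following property.
Let $d+b=N$, and let $\Lambda$ consist of the knot $0$ with multiplicity $d+1$ and the simple knots $1,\dots,b$.
Then every extremal function for $\Lambda$ that is nonnegative on $\R$ belongs to $\cC_H$.
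\end{proposition}

\begin{proof}
Write the function as $f=P(t)+\sum_{i=1}^bc_ie^{it}$, with $\deg P=d$.
If $d=0$ or $b=0$, then $f$ is a sum of squares, so assume $d,b\ge1$.
The zeros $z_1\le\dots\le z_N$ come in equal pairs.
After a translation and a scaling,
\[
z_{d+1}=0\qquad\text{and}\qquad\max_i|c_i|=1.
\]
The \emph{polynomial part} of an exponential polynomial is the sum of its terms with exponent $0$.
We will build a certified function below $f$ with polynomial part $P$, and treat the difference with Lemma \ref{lem:powers}.

\smallskip
\emph{Step 1: bounds for $f$.}
Norms on $U(\Lambda)$ are equivalent, so $|c_i|e^{it}\lesssim\max_{|s|\le1}f(t+s)$.
By \eqref{eq:slope}, this maximum is at most $e^bF_\Lambda(t)\prod_l(1+|t-z_l|)$.
Hence
\begin{equation}\label{eq:flower}
f(t)\gtrsim\Theta(t)\max_i|c_i|e^{it}.
\end{equation}

Put $\pi_j(t)=\prod_{l\le j}(z_l-t)$ and $n_j=\prod_{l\le j}(1+|z_l|)$, and write $P=\sum_{j=0}^dp_j\pi_j$.
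Up to sign, $p_j$ is the divided difference of $\sum_ic_ie^{it}$ at $z_1,\dots,z_{j+1}$, because $f$ vanishes there.
Use the Hermite--Genocchi formula and enlarge its simplex to the unit cube.
Since $z_{j+1}\le0$, this gives
\[
|p_j|\lesssim e^{z_{j+1}}\prod_{l\le j}\int_0^1e^{-s(z_{j+1}-z_l)}ds\lesssim e^{z_{j+1}}\prod_{l\le j}\frac1{1+z_{j+1}-z_l}.
\]
Therefore
\begin{equation}\label{eq:newton}
n_j|p_j|\lesssim(1+|z_{j+1}|)^je^{z_{j+1}}\qquad(0\le j\le d).
\end{equation}

We also claim that
\begin{equation}\label{eq:lead}
n_dp_d\gtrsim1.
\end{equation}
First, $p_d>0$ because $f\ge0$ near $-\infty$.
For $0\le i\le b$, let $f_i$ be extremal for the first $d+1+i$ knots, with zeros $z_1,\dots,z_{d+i}$ and with the same coefficient of $t^d$ as $f$.
Thus $f_0=p_d\pi_d$ and $f_b=f$.
The difference $f_{i-1}-f_i$ is nonzero and uses only $d+i$ knots.
So its zeros are exactly those of $f_{i-1}$, and the continuous function $f_i/f_{i-1}$ never equals $1$.
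This ratio vanishes only at $z_{d+i}\ge0$, and it tends to $1$ at $-\infty$.
Hence it lies in $(0,1)$ for $t<0$.
It follows that $f\le p_d|\pi_d|$ for $t<0$.
Evaluating this and \eqref{eq:flower} at a point of $[-2,-1]$ where $\Theta\gtrsim1$ proves \eqref{eq:lead}.

\smallskip
\emph{Step 2: a certified function with polynomial part $P$.}
Let $J=2\lfloor d/2\rfloor$, and let $j$ range over $0,2,\dots,J$.
Put $x_j=z_{j+1}=z_{j+2}$.
Then $x_j\le x_J=0$.
For an integer $K\ge4N$, set $p_{d+1}=0$ and $A_{-2}=A_J=0$, and define recursively
\[
a_j=p_j-A_{j-2}\quad(j\le J),\qquad A_j=(|a_j|+|p_{j+1}|)/K\quad(j<J).
\]
The terms with $A_j$ telescope, so
\[
P=\sum_j\pi_j\big(a_j+p_{j+1}(x_j-t)+A_j(x_j-t)^2\big)=\sum_j\pi_j\sum_{l=0}^2\gamma_{jl}(x_j-t-K)^l,
\]
where
\[
\gamma_{j0}=a_j+Kp_{j+1}+K^2A_j,\qquad\gamma_{j1}=p_{j+1}+2KA_j,\qquad\gamma_{j2}=A_j.
\]
These numbers are nonnegative for $j<J$.
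For $x\le x'\le0$ we have $(1+|x|)^je^x\lesssim(1+|x'|)^je^{x'}$.
So \eqref{eq:newton} and induction give, with constants independent of $K$,
\begin{equation}\label{eq:aA}
n_j|a_j|\lesssim(1+|x_j|)^je^{x_j},\qquad n_{j+2}A_j\lesssim K^{-1}(1+|x_j|)^{j+2}e^{x_j}.
\end{equation}
If $d$ is even, then $\gamma_{J1}=0$ and $n_J\gamma_{J0}=n_dp_d-O(1/K)$.
If $d$ is odd, then $\gamma_{J1}=p_d>0$, $n_J=n_d$, and $n_J\gamma_{J0}\ge Kn_dp_d-O(1)$.
By \eqref{eq:lead} we can fix $K$, depending only on $N$, such that $n_J\gamma_{J0}\gtrsim1$.

Define
\[
\chi_j=\prod_{l>j}\big(1-e^{(t-z_l)/K}\big),\qquad B_j=Ke^{(t-x_j)/K}+x_j-t-K,
\]
\[
M=\sum_j\pi_j\big(\gamma_{j0}\chi_j+(\gamma_{j1}B_j+\gamma_{j2}B_j^2)\chi_{j+2}\big).
\]
For even $j$, the functions $\pi_j$ and $\chi_j$ are squares, and $B_j\cge0$ has a double zero at $x_j$.
Hence $M$ vanishes at $z_1,\dots,z_N$ with multiplicity, and
\begin{equation}\label{eq:Mlower}
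M\cge\gamma_{J0}\,\pi_J\chi_J\cge0.
\end{equation}
The polynomial part of $M$ is $P$, and its other exponents lie in $[1/K,1/4]$.

The coefficients of $M$ are bounded independently of the zeros.
Indeed, those of $\pi_j/n_j$ are bounded.
By \eqref{eq:newton} and \eqref{eq:aA}, $n_j\gamma_{jl}\lesssim(1+|x_j|)^{N}e^{x_j}$.
The remaining factors in the $j$th summand have a product with coefficients $\lesssim(1+|x_j|)^2e^{N|x_j|/K}$, and $N/K\le1/4$.

\smallskip
\emph{Step 3: lowering $M$ below $f$.}
Suppose that a smooth function $v$ vanishes at $z_1,\dots,z_N$ with multiplicity.
Interpolation at the zeros within distance $1$ of $t$ gives
\[
|v(t)|\lesssim\Theta(t)\max_{0\le l\le N}\ \max_{|s|\le1}|v^{(l)}(t+s)|.
\]
For $v=f-M$, this yields $|f-M|\lesssim\Theta e^{t/(2K)}$ on $t\le0$.
By \eqref{eq:Mlower} and \eqref{eq:elem}, $M\gtrsim\Theta(1+|t|)^{-N}$.
So we can fix $\tau\ge2$, depending only on $N$, such that
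\[
f\ge(1-e^{t/(4K)})M\qquad\text{for }t\le-\tau.
\]
For $t\ge-\tau$, the interpolation bound gives $M\lesssim\Theta e^{t/2}$, while \eqref{eq:flower} gives $f\gtrsim\Theta e^t$.

Let $1/h\ge4K$ be an integer, and put $\psi=(1-e^{ht})^2+h^2e^{ht}$.
For $t\le-\tau$ we have $h^2\le1-e^{ht}$, so $\psi\le1-e^{ht}\le1-e^{t/(4K)}$.
For $t\ge-\tau$ we have $\psi\lesssim h^2e^{t/2}$, with a constant independent of $h$.
Fix $h$, depending only on $N$, so small that $\psi M\le f/2$ for $t\ge-\tau$.
Then $g=f-\psi M$ satisfies
\begin{equation}\label{eq:g}
g\ge0\text{ on }\R,\qquad g\gtrsim\Theta e^t\text{ for }t\ge0.
\end{equation}
The coefficients of $g$ are bounded, and its polynomial part is zero.
Every term $t^je^{\theta t}$ of $g$ with $j\ge1$ has $h\le\theta\le1/2$.

\smallskip
\emph{Step 4: a pure lower bound for $\psi M$.}
Put $\delta=h/(4N)$. For $x\le0$ let
\[
q_x=1-e^{\delta(x-t)},\qquad r_x=C_1\frac{t-x}{1+|x|}\cosh(2\delta t).
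\]
These functions have the same sign.
By \eqref{eq:elem}, $|r_x|\ge|q_x|$ for a constant $C_1$ independent of $x$.
Hence $q_x(r_x-q_x)\cge0$ by (R3), and
\[
r_x^2-q_x^2=(r_x-q_x)^2+2q_x(r_x-q_x)\cge0.
\]
Take products over $x=z_2,z_4,\dots,z_J$, changing one factor at a time.
This gives
\[
C_1^J\cosh^J(2\delta t)\,\pi_J/n_J\cge\prod_xq_x^2.
\]
We also have an inequality between pure functions,
\[
\psi\ge\tfrac12h^2(1+e^{2ht})\ge\tfrac12h^2e^{ht/2}\cosh^J(2\delta t).
\]
Combine these with \eqref{eq:Mlower}, using (R1) and (R2).
For a constant $c_0>0$ depending only on $N$, we obtain
\begin{equation}\label{eq:unit}
\psi M\cge\Upsilon:=c_0\,e^{ht/2}\chi_J\prod_xq_x^2.
\end{equation}
The function $\Upsilon$ is pure, and $\Upsilon\gtrsim\Theta e^{ht/2}$ by \eqref{eq:elem}.

\smallskip
\emph{Step 5: conclusion.}
Apply Lemma \ref{lem:powers}, with parameters $\epsilon$ and $h/2$, to each power of $t$ in $g$.
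This gives a pure function $\tilde g$ with $g\cge\tilde g$ and
\[
g-\tilde g\lesssim\epsilon\,e^{h|t|/2}(e^{ht}+e^{t/2})\,\Theta,
\]
where the implied constant does not depend on $\epsilon$.
For $t\le0$ the right side is at most $2\epsilon\Theta e^{ht/2}$, and for $t\ge0$ it is at most $2\epsilon\Theta e^t$.
By \eqref{eq:g} and the lower bound on $\Upsilon$, we can fix $\epsilon$, depending only on $N$, such that $\tilde g+\Upsilon\ge0$ on $\R$.
This function is pure, so \eqref{eq:unit} and (R2) give
\[
f=\psi M+g\cge\Upsilon+\tilde g\cge0.
\]
The parameters $K,\tau,h,\epsilon$ depend only on $N$, and therefore so does $H$.
\end{proof}

\subsection{Reduction to a fixed family of blocks}

\begin{proof}[Proof of Theorem \ref{thm:line}, version (i)]
We first show that some $H=H(k)$ satisfies
\begin{equation}\label{eq:universal}
P(t)+Q(t)e^t\ge0\text{ on }\R,\quad\deg P,\deg Q\le2k+1\quad\Longrightarrow\quad P+Qe^t\in\cC_H.
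\end{equation}
By Lemma \ref{lem:extreme} we may assume that the function is extremal, with at most $4k+4$ knots.
Insert the knots $l/(4k+4)$ for $0<l<4k+4$.
No resulting window contains both $0$ and $1$.
So each window takes the form in Proposition \ref{prop:key} after a rational shift of the knots and a rational rescaling of $t$, possibly with a change of sign.
Only finitely many such changes occur, and each takes a cone $\cC_H$ into some $\cC_{H'}$.
This proves \eqref{eq:universal}.

Now decompose \eqref{eq:u} by Lemma \ref{lem:extreme}.
Apply Lemma \ref{lem:insert}, giving every point of $A\cup\{0\}$ multiplicity $2k$.
Each window is supported on a pair of adjacent points, and there are $|A|$ such pairs.
For each pair, multiply by an exponential and rescale $t$, so that the pair becomes $\{0,1\}$.
Let $t_-<t_+$ be the endpoints of the rescaled interval.

Zeros in the interior of this interval have even multiplicity.
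So each resulting function has the form $\sigma\varpi F$, where $\sigma$ is the square of a polynomial, $F>0$, and
\[
\varpi\in\{1,\ t-t_-,\ t_+-t,\ (t-t_-)(t_+-t)\},\qquad\deg(\sigma\varpi)\le2k.
\]
By \eqref{eq:slope}, $F$ is nondecreasing and $e^{-t}F$ is nonincreasing.
So on all of $\R$,
\[
(t-t_-)F(t)\ge(t-t_-)F(t_-),\qquad(t_+-t)F(t)\ge(t_+-t)F(t_+)e^{t-t_+}.
\]
The fourth choice of $\varpi$ reduces to these two inequalities by the identity
\[
(t_+-t_-)(t-t_-)(t_+-t)=(t_+-t)^2(t-t_-)+(t-t_-)^2(t_+-t).
\]
In every case there are squares $\sigma_\pm$ of polynomials of degree at most $k$ such that
\[
\sigma\varpi F-(t-t_-)\sigma_--(t_+-t)e^t\sigma_+\ge0\quad\text{on }\R,
\]
where terms belonging to infinite endpoints are omitted.
By \eqref{eq:universal}, this difference lies in $\cC_H$.
Thus each adjacent pair needs one rescaled copy of $\cC_H$ and at most two semidefinite blocks of order $k+1$.
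\end{proof}

\section{Lower bounds on the matrix order}\label{sec:lower}

Let $X$ be a nondegenerate compact interval, and let $\alpha_1<\dots<\alpha_{2k+1}$.
Let $C$ be the cone of coefficient vectors of signomials that are nonnegative on $X$ and have $c_j\ge0$ for odd $j$.
Thus $k$ terms may be negative.
The dual cone $C^\dagger$ is generated by the moment vectors $\vct{v}_t=(e^{\alpha_jt})_j$, $t\in X$, and the coordinate vectors with odd index.

Every point evaluation on $X$ is nonnegative on all blocks.
So Theorem \ref{thm:line}(ii) dualizes to an exact description of $C^\dagger$ by cones $\Kre_k$ and semidefinite cones of order at most $k+1$.
We show that these orders are optimal up to a constant factor.
The proof adapts the Ramsey argument of Averkov \cite{Ave} and Saunderson \cite{Sau}.

\begin{proposition}
The cone $C^\dagger$ is not a linear image of a linear section of a finite product of cones of the following kinds: linear spaces, semidefinite cones of order at most $k$, cones $\Kre_d$ with $3d\le k$, and, if $k\ge2$, exponential and second-order cones.
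\end{proposition}

\begin{proof}
Suppose that such a description exists, and choose a preimage $\vct{z}_t$ of each $\vct{v}_t$.
For finite $S\subset X$, let $F_l(S)$ be the smallest face of the $l$th factor that contains the $l$th components of all $\vct{z}_t$ with $t\in S$.
By Ramsey's theorem, we may restrict to an infinite subset of $X$ on which $\dim F_l(S)$ depends only on $l$ and $|S|$, for $|S|\in\{k,k+1\}$.

Suppose that the two dimensions agree for every $l$.
Take $|S|=k$ and $t\notin S$.
Then $F_l(S\cup\{t\})=F_l(S)$ for all $l$, so $\sum_{s\in S}\vct{v}_s-\epsilon\vct{v}_t\in C^\dagger$ for small $\epsilon>0$.
The nonnegative extremal function with double zeros at $S$ has alternating coefficients by Descartes' rule, so it lies in $C$.
Its pairing with this vector is negative, a contradiction.

Hence some factor has $k+1$ points, none of which lies in the smallest face containing the others.
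In particular it has a chain of $k+2$ nonempty faces.
This excludes linear spaces and the listed semidefinite and second-order cones.
In the exponential cone, three such points would give three distinct two-dimensional faces, but that cone has only one.
It remains to show that a chain of nonempty faces of $\Kre_d$ has at most $3d+1$ members.

The cone $\Kre_d$ consists of the triples $\vct{z}=(\mtx{A},\mtx{B},\mtx{W})$ with $\mtx{A},\mtx{B}\succeq0$, $\ker\mtx{B}\subset\ker\mtx{A}$, and $\Sigma(\vct{z}):=\mtx{W}-D(\mtx{A},\mtx{B})\succeq0$ \cite[Remark 2.3 and Appendix B]{FS}.
Here the first formula for $D$ is used, with the inverse taken on the range of $\mtx{B}$ and the logarithm on the range of $\mtx{A}$.
Put $\varrho(\vct{z})=\rank\mtx{A}+\rank\mtx{B}+\rank\Sigma(\vct{z})$.

Let $F'\subsetneq F$ be faces with relative interior points $\vct{z}'$ and $\vct{z}$, scaled so that $\vct{z}''=\vct{z}-\vct{z}'\in\Kre_d$.
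The map $\Sigma$ is superadditive, so
\[
0\preceq\Sigma(\vct{z}'+\epsilon\vct{z}'')\preceq\Sigma(\vct{z})\qquad(0\le\epsilon\le1).
\]
In particular $\varrho(\vct{z}')\le\varrho(\vct{z})$.
Suppose that equality holds, so that all three ranges agree.
For small $|\epsilon|$, the first two components of $\vct{z}'+\epsilon\vct{z}''$ are then positive semidefinite with constant ranges.
Hence $\Sigma(\vct{z}'+\epsilon\vct{z}'')$ is analytic in $\epsilon$ near $0$.
It annihilates $\ker\Sigma(\vct{z})$ for small $\epsilon\ge0$, and therefore for all small $\epsilon$.
By continuity it is positive definite on the orthogonal complement.
Thus $\vct{z}'-\epsilon\vct{z}''\in\Kre_d$ for small $\epsilon>0$.
This gives $\vct{z}''\in F'$ and $\vct{z}\in F'$, a contradiction.
So $\varrho\in\{0,\dots,3d\}$ increases strictly along chains of faces.
\end{proof}

\section{Discussion and Conclusion}

The operator relative entropy extends the conditional AGE theorem to several negative terms.
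The resulting description is exact for arbitrary real exponents, and for fixed $k$ its size is linear in the number of terms.

In several variables, exactness needs a hypothesis such as those in Corollary \ref{cor:exact}, and some restriction is to be expected.
The signomial $\sum_r(e^{x_r}+e^{-x_r}-5/2)^2$ has only two negative terms on each line through the origin.
It has a zero on the hyperplane $\vct{a}\cdot\vct{x}=0$ exactly when the numbers $a_r$ split into two parts with equal sums, which is NP-hard to decide.

We have not estimated $\kappa(k)$, and the value produced by our proof is not meant for computation.
Version (ii) of Theorem \ref{thm:main} is the explicit one, though we have not tested it numerically.
It remains open whether a single description can be both polynomial in $k$ and independent of the exponents.

\begin{thebibliography}{99}\small

\bibitem{AH} T. Ando and F. Hiai. Log majorization and complementary Golden--Thompson type inequalities. \emph{Linear Algebra Appl.} 197/198 (1994).

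\bibitem{Ave} G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \emph{SIAM J. Appl. Algebra Geom.} 3 (2019).

\bibitem{AETW} G. Averkov, J. Ellwanger, T. Theobald, and T. de Wolff. Nonnegativity of polynomials with Newton simplex over $\mathcal{A}$-convex sets. arXiv:2504.10302.

\bibitem{AS} G. Averkov and C. Scheiderer. Convex hulls of monomial curves, and a sparse positivstellensatz. arXiv:2303.03826.

\bibitem{Boe} W. Boehm. Inserting new knots into B-spline curves. \emph{Computer-Aided Design} 12 (1980).

\bibitem{BSS} S. Burgdorf, C. Scheiderer, and M. Schweighofer. Pure states, nonnegative polynomials and sums of squares. \emph{Comment. Math. Helv.} 87 (2012).

\bibitem{CS} V. Chandrasekaran and P. Shah. Relative entropy relaxations for signomial optimization. \emph{SIAM J. Optim.} 26 (2016).

\bibitem{DM} M. Dressler and R. Murray. Algebraic perspectives on signomial optimization. arXiv:2107.00345.

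\bibitem{FS} H. Fawzi and J. Saunderson. Optimal self-concordant barriers for quantum relative entropies. arXiv:2205.04581.

\bibitem{GM} G. H. Golub and G. Meurant. \emph{Matrices, Moments and Quadrature with Applications.} Princeton University Press, 2010.

\bibitem{IdW} S. Iliman and T. de Wolff. Amoebas, nonnegative polynomials and sums of squares supported on circuits. \emph{Res. Math. Sci.} 3 (2016).

\bibitem{KS} S. Karlin and W. J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics.} Interscience, 1966.

\bibitem{MCW1} R. Murray, V. Chandrasekaran, and A. Wierman. Newton polytopes and relative entropy optimization. arXiv:1810.01614.

\bibitem{MCW} R. Murray, V. Chandrasekaran, and A. Wierman. Signomial and polynomial optimization via relative entropy and partial dualization. arXiv:1907.00814. Numbering refers to the July 2019 version.

\bibitem{Roc} R. T. Rockafellar. \emph{Convex Analysis.} Princeton University Press, 1970.

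\bibitem{Sau} J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. arXiv:1902.06401.

\bibitem{WJYP} A. H. Wang, P. Jaini, Y. Yu, and P. Poupart. A Positivstellensatz for conditional SAGE signomials. arXiv:2003.03731.

\bibitem{Wang} J. Wang. Nonnegative polynomials and circuit polynomials. arXiv:1804.09455.

\bibitem{Yam} T. Yamazaki. The Riemannian mean and matrix inequalities related to the Ando--Hiai inequality and chaotic order. \emph{Oper. Matrices} 6 (2012).

\end{thebibliography}

\end{document}
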